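\documentclass[a4paper]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hscale=0.7,centering]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\BE}{{\mathbb{E}}}
\newcommand{\BR}{{\mathbb{R}}}
\newcommand{\BVar}{{\mathbb{V}\mathrm{ar}}}
\newcommand{\BCov}{{\mathbb{C}\mathrm{ov}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}[section]

\title{\textbf{How degenerate can Bergsma's covariance be?}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The unbiased estimate of Bergsma's covariance $\kappa$, and more generally of the squared distance covariance, is a $U$-statistic of order four. It is known to converge at rate $n^{1/2}$ when its first projection is non-zero, and at rate $n$ under independence. The first projection can also vanish under dependence, and then the rate could be $n$, $n^{3/2}$ or $n^2$.

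We determine the rate for every law with non-constant marginals that satisfies a mild moment condition. On the line and in the plane it is always $n^{1/2}$ or $n$. In higher dimensions, and in all complete separable metric spaces of strong negative type, there is exactly one exception: each variable is uniform on the vertices of a regular tetrahedron and determines the other. The rate is then $n^{3/2}$, and the limit is a product of three independent normal variables. For the Hilbert--Schmidt independence criterion the only further exceptions are certain three-point laws, which we characterize. The rate $n^2$ never occurs.

The main step is to show that, on four or more points without ties, $\kappa$ is a subharmonic function of the probabilities. This also gives the exact supremum of $\kappa$ over the laws on an arbitrary closed set. In particular, $16\kappa\le \operatorname{ess\,sup}|X_1-X_2|\,|Y_1-Y_2|$.
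\end{abstract}

\section{Introduction}\label{sec:intro}

\cite{bergsma2006} measured the dependence between real random variables $X$ and $Y$ by $\kappa=\BE[h_{F_1}(X_1,X_2)h_{F_2}(Y_1,Y_2)]$, where $h_{F_1}$ and $h_{F_2}$ are doubly centered distances. It equals one fourth of the squared distance covariance of \cite{szekely2007}. \cite{kappara2022} added an estimate $\kappa^*$ to Bergsma's estimates $\tilde\kappa$ and $\hat\kappa$, and treated all three through the projections of $U$-statistics. With the scaling $n^{1/2}$ the estimates have a normal limit, with a variance $\delta_1$. Under independence $\delta_1=0$, and the scaling $n$ gives a weighted sum of chi-square variables.

These two results leave a gap, because $\delta_1$ can be zero for dependent variables. For such a law one would turn to the second projection. Under independence this is a multiple of $h_{F_1}h_{F_2}$, and is clearly non-zero. Under dependence it is a difference of two terms, which might cancel. We therefore ask: \textit{for which laws do the first and the second projections both vanish?}

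We have not found this question in the literature. \cite{edelmann2021} give the limit for distance covariance when the first projection is non-zero and under independence, and set the remaining laws aside as pathological. \cite{han2021} analyze the projections under high-dimensional Gaussian alternatives. The closest work is that of \cite{wei2026} on the maximum mean discrepancy. They show that its estimate can be degenerate under the alternative, and that higher degeneracy requires both covariance operators to vanish. That functional is quadratic and convex in the laws, so no cancellation can occur in its second projection. In contrast, $\kappa$ is a non-convex polynomial of degree four.

In Section \ref{sec:bergsma} we recall $\kappa$ and its estimates, in a setting that also covers distance covariance and the Hilbert--Schmidt independence criterion (HSIC).

In Section \ref{sec:proj} we view the second projection as the Hessian of $\kappa$. The two distances determine a Euclidean structure on the probability simplex, and we prove that the corresponding Laplacian of $\kappa$ is non-negative on four or more points without ties (Theorem \ref{theo:subharm}). It is zero only when the law is uniform on four points that form a regular tetrahedron for each distance. We call such a law \textit{tetrahedral}. Separate arguments deal with ties, infinite supports and three-point laws.

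In Section \ref{sec:asymp} we answer the question. For metrics, both projections vanish if and only if the law is tetrahedral (Theorem \ref{theo:class}). This yields a non-constant limit for the estimates under every law in our setting (Theorem \ref{theo:limit}). For real variables the scaling is always $n^{1/2}$ or $n$.

In Section \ref{sec:max} we use the same results to find the supremum of $\kappa$ over the laws on a given set (Theorem \ref{theo:max}). Section \ref{sec:disc} lists what remains open, and Appendix \ref{sec:ustat} states the facts on $U$-statistics that we use.

\section{Bergsma's covariance and its estimates}\label{sec:bergsma}

Let $Z=(X,Y)$ take values in $\mathcal X\times\mathcal Y$, with law $P$, marginals $F_1,F_2$ and support $S$. The spaces carry distances $d$ and $e$ respectively, which need not obey the triangle inequality unless we call them metrics. Bergsma's case is $\mathcal X=\mathcal Y=\BR$ with the usual distance. We assume the following throughout.
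\begin{enumerate}[label=(A\arabic*)]
\item There is a one-to-one map $\Phi$ of $\mathcal X$ onto a closed subset of a separable real Hilbert space with $d(x,x')=\|\Phi(x)-\Phi(x')\|^2$. Distinct laws $F$ with $\int\|\Phi\|^2dF<\infty$ have distinct means $\int\Phi\, dF$. The same holds for $(\mathcal Y,e)$, with a map $\Psi$. The spaces have the topologies induced by $\Phi$ and $\Psi$.
\item $\BE\big[(1+\|\Phi(X)\|^2)(1+\|\Psi(Y)\|^2)\big]<\infty$.
\end{enumerate}
For a metric, (A1) says that the space is complete, separable and of strong negative type. Euclidean spaces and separable Hilbert spaces have this property \citep{lyons2013}. It also holds for the distance $2-2\exp(-|x-x'|^2)$ induced by the Gaussian kernel on a Euclidean space, and then $\kappa$ below is HSIC \citep{sejdinovic2013}. In Bergsma's case (A2) says that $\BE[|X|+|Y|+|XY|]<\infty$.

Define
$$\phi(x):=\Phi(x)-\BE\Phi(X),\qquad \psi(y):=\Psi(y)-\BE\Psi(Y),\qquad C:=\BE[\phi(X)\otimes\psi(Y)].$$
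Here $u\otimes v$ is the operator $\ip{v}{\cdot}u$, and operators carry the Hilbert--Schmidt inner product. Let $Z_i=(X_i,Y_i)$ be i.i.d.~copies of $Z$. Bergsma's kernel is
$$h_{F_1}(x,x'):=-\tfrac12\BE\big[d(x,x')-d(x,X_2)-d(X_1,x')+d(X_1,X_2)\big]=\ip{\phi(x)}{\phi(x')},$$
and $h_{F_2}$ is defined likewise. Hence, as in the two papers just cited,
\begin{equation}
\kappa=\kappa(P):=\BE[h_{F_1}(X_1,X_2)h_{F_2}(Y_1,Y_2)]=\|C\|^2 .
\end{equation}

We need two consequences of (A1). First, $\Phi$ and $\Psi$ map distinct points to affinely independent vectors. Second, if $X$ is not almost surely constant, then $\BE\Phi(X)$ lies outside the closed set $\Phi(\mathcal X)$. So if $X$ and $Y$ are both non-constant, there is a $c>0$ such that
\begin{equation}\label{eq:lower}
\|\phi(x)\|^2\ge c\quad\text{and}\quad\|\psi(y)\|^2\ge c\quad\text{for all } x,y.
\end{equation}

We now turn to the estimates. Write $d_{ij}$ and $e_{ij}$ for the two distances between the $i$th and the $j$th points. Let $U_{1n}$, $U_{2n}$, $U_{12n}$, $U_{3n}$ and $U_{4n}$ be the averages, over distinct indices in a sample of size $n\geq 4$, of
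$$d_{ij},\qquad e_{ij},\qquad d_{ij}e_{ij},\qquad d_{ij}e_{ik},\qquad d_{ij}e_{kl}.$$
Their means are denoted by $\mu_1$, $\mu_2$, $\mu_{12}$, $\mu_3$ and $\mu_1\mu_2$. The unbiased estimate (see \citealp{huo2016}) and the estimate of \cite{kappara2022} are respectively
$$\kappa^\circ:=\tfrac14[U_{12n}-2U_{3n}+U_{4n}],\qquad \kappa^*:=\tfrac14[U_{12n}-2U_{3n}+U_{1n}U_{2n}].$$
Sorting the terms of $U_{1n}U_{2n}$ by the number of common indices gives
\begin{equation}\label{eq:rel1}
\kappa^*=\kappa^\circ+\frac{2(n-2)(U_{3n}-U_{4n})+(U_{12n}-U_{4n})}{2n(n-1)}.
\end{equation}
Bergsma's estimates are $\hat\kappa=\kappa(P_n)$, where $P_n$ is the empirical law, and an estimate $\tilde\kappa$ of $U$-statistic type. By Lemma 6 of \cite{kappara2022},
\begin{align}
\tilde\kappa&=\kappa^*+\frac14\Big[-\frac{2n}{(n-1)^2}U_{12n}+\frac{2}{(n-1)^2}U_{3n}+\frac{2}{n-1}U_{1n}U_{2n}\Big],\label{eq:rel2}\\
\hat\kappa&=\kappa^*+\frac14\Big[\frac{2-3n}{n^2}(U_{12n}-2U_{3n})+\frac{1-2n}{n^2}U_{1n}U_{2n}\Big].\label{eq:rel3}
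\end{align}
These are algebraic identities for symmetric arrays with zero diagonal, so they hold for all $d$ and $e$. The reader may take \eqref{eq:rel2} as the definition of $\tilde\kappa$.

The known limits in Bergsma's case are as follows. Here and below, the variables $N_j$ and $N_{ij}$ are i.i.d.~standard normal.

\begin{theorem}[\citealp{bergsma2006}; \citealp{kappara2022}]\label{theo:known}
Let $X$ and $Y$ be real, with finite variances.
\begin{enumerate}[label=(\roman*)]
\item If $\BE[X^2Y^2]<\infty$, then $n^{1/2}(\kappa^*-\kappa)$, $n^{1/2}(\tilde\kappa-\kappa)$ and $n^{1/2}(\hat\kappa-\kappa)$ converge in distribution to $N(0,\delta_1)$, for a common $\delta_1\ge0$.
\item If $X$ and $Y$ are independent, then $n\kappa^*$, $n\tilde\kappa$ and $n\hat\kappa-\mu_1\mu_2/4$ converge in distribution to $\sum_{i,j}\lambda_i\eta_j(N_{ij}^2-1)$, where $\{\lambda_i\}$ and $\{\eta_j\}$ are the eigenvalues of $h_{F_1}$ and $h_{F_2}$.
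\end{enumerate}
\end{theorem}

\section{A closer look at the projections}\label{sec:proj}

\subsection{Expressions for the first two projections}

Put $D(z,z'):=(\Phi(x)-\Phi(x'))\otimes(\Psi(y)-\Psi(y'))$, so that $\|D(z,z')\|^2=d(x,x')e(y,y')$. Let $f$ be the symmetrized version of
$$\tfrac14\ip{D(z_1,z_2)}{D(z_3,z_4)}=\tfrac1{16}(d_{14}+d_{23}-d_{13}-d_{24})(e_{14}+e_{23}-e_{13}-e_{24}).$$
This product form appears in \cite{bergsma2014}. Multiplying out shows that $\kappa^\circ$ is the $U$-statistic with kernel $f$. By (A2), $\BE f^2\le\mu_{12}^2/16<\infty$. Let $H_1,\dots,H_4$ be the projections of $f$, as defined in Appendix \ref{sec:ustat}. For $z=(x,y)$ and $z'=(x',y')$ define
\begin{align*}
W(z)&:=\ip{C}{\phi(x)\otimes\psi(y)},\qquad w(z):=\phi(x)\otimes\psi(y)-C,\\
\Gamma(z,z')&:=\ip{w(z)}{w(z')}-\ip{C}{\phi(x)\otimes\psi(y')+\phi(x')\otimes\psi(y)}.
\end{align*}
We write $\nu(g)$ for $\int g\,d\nu$.

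\begin{lemma}\label{lem:proj}
We have $H_1=(W-\kappa)/2$ and $H_2=\Gamma/6$. Further, for every finite sum $\nu=\sum_it_i(\delta_{z_i}-P)$,
\begin{equation}\label{eq:expand}
\int f\,d(P+\nu)^{\otimes4}=\|C+\nu(\phi\otimes\psi)-\nu(\phi)\otimes\nu(\psi)\|^2,
\end{equation}
and the part of \eqref{eq:expand} which is quadratic in $\nu$ equals
\begin{equation}\label{eq:quad}
\Gamma[\nu]:=\|\nu(\phi\otimes\psi)\|^2-2\ip{C}{\nu(\phi)\otimes\nu(\psi)}=\sum_{i,j}t_it_j\Gamma(z_i,z_j).
\end{equation}
\end{lemma}

\begin{proof}
The signed measure $Q=P+\nu$ has total mass one. Hence $\frac12\iint D\,dQ\,dQ=Q(\phi\otimes\psi)-Q(\phi)\otimes Q(\psi)$, and the squared norm of this operator is $\int f\,dQ^{\otimes 4}$. This gives \eqref{eq:expand}, and \eqref{eq:quad} follows. Now take $\nu=t_1(\delta_z-P)+t_2(\delta_{z'}-P)$. Comparing the coefficients of $t_1$ in \eqref{eq:expand} gives $4H_1(z)=2\ip{C}{w(z)}$. Comparing those of $t_1t_2$ gives $12H_2(z,z')=2\Gamma(z,z')$.
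\end{proof}

Both $W$ and $\Gamma$ are continuous. So $H_1$ and $H_2$ vanish almost surely if and only if they vanish on $S$ and $S\times S$ respectively, and we then write $H_1\equiv0$ and $H_2\equiv 0$.
\vskip5pt

\noindent\textbf{Example 1}. Let $P$ be uniform on the points $(1,2)$, $(-2,1)$, $(-1,-2)$, $(2,-1)$ of $\BR^2$. The rotation $(x,y)\mapsto(-y,x)$ preserves $P$ and $f$, and permutes these points cyclically. Hence $H_1$ is constant on $S$, and so $H_1\equiv0$, although $X$ determines $Y$. A similar argument applies when $X=Y$ is uniform on a circle.
\vskip5pt

\noindent\textbf{Example 2}. We call $P$ \textit{tetrahedral} if it is uniform on four points with $d_{ij}=d_0>0$ and $e_{ij}=e_0>0$ for all $i\ne j$. Label these points by the vectors $\chi\in\{-1,1\}^3$ with $\chi_1\chi_2\chi_3=1$. Since $\kappa$ depends only on the distances, we may compute it with $\Phi=\sqrt{d_0/8}\,\chi$ and $\Psi=\sqrt{e_0/8}\,\chi$. Let $Q$ be any law on the four points, and put $\theta_i=Q(\chi_i)$. Under $Q$ the variance of $\chi_i$ is $1-\theta_i^2$, and the covariance of $\chi_i$ and $\chi_j$ is $\theta_k-\theta_i\theta_j$, where $\{i,j,k\}=\{1,2,3\}$. Summing the squares of these entries gives $\kappa(P)=3d_0e_0/64$ and
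\begin{equation}\label{eq:tetra}
\kappa(Q)=\kappa(P)\Big[1-4\theta_1\theta_2\theta_3+\tfrac13(\theta_1^2+\theta_2^2+\theta_3^2)^2\Big].
\end{equation}
There is no linear or quadratic term. So $H_1\equiv0$ and $H_2\equiv0$.

\subsection{Subharmonicity of $\kappa$}

Fix points $z_i=(x_i,y_i)$, $1\le i\le m$. We say that they have \textit{no ties} if the $x_i$ are distinct and the $y_i$ are distinct. We identify signed measures on these points with vectors in $\BR^m$. Put $K(p):=\int f\,dp^{\otimes4}$, so that $K(p)=\kappa(p)$ for a probability vector $p$. Let $\mathcal N:=\{\nu\in\BR^m:\sum_i\nu_i=0\}$.

If there are no ties, the quadratic forms $\|\nu(\Phi)\|^2$ and $\|\nu(\Psi)\|^2$ are positive definite on $\mathcal N$. We diagonalize them simultaneously and rescale. This gives a basis $\nu^1,\dots,\nu^{m-1}$ of $\mathcal N$, numbers $a_k>0$, and orthonormal systems $\{\xi_k\}$ and $\{\zeta_k\}$, such that
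\begin{equation}\label{eq:basis}
\nu^k(\Phi)=a_k\xi_k,\qquad \nu^k(\Psi)=a_k^{-1}\zeta_k .
\end{equation}
This basis depends only on the points. It is orthonormal for the geometric mean of the two forms (see \citealp{ando1979}). Define the Laplacian
$$\Delta K(p):=\sum_{k=1}^{m-1}\frac{d^2}{dt^2}K(p+t\nu^k)\Big|_{t=0}.$$

\begin{theorem}\label{theo:subharm}
Suppose that $m\ge4$ and that there are no ties. Then $\Delta K(p)\ge0$ for every probability vector $p$. Equality holds if and only if $m=4$ and $p$ is tetrahedral.
\end{theorem}

\begin{remark}
The proof starts by comparing a tensor with its transpose. This is the device behind the inequality $A\circ A^{-1}\ge I$ of \cite{fiedler1961} for Hadamard products. That comparison is not enough here, and we also need a lower bound for what it discards.
\end{remark}

\begin{proof}[Proof of Theorem \ref{theo:subharm}]
Take $P=p$. The indices $h,i,j$ run over the $m$ points, and $k,l,q$ run from $1$ to $m-1$.

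\textit{Step 1: Coordinates.} Define $u_i,v_i\in\BR^{m-1}$ by $u_{ik}:=\nu^k_i$ and $\delta_{z_i}-p=\sum_kv_{ik}\nu^k$. The $v_i$ span $\BR^{m-1}$, and
\begin{equation}\label{eq:dual}
u_i\cdot v_j=1_{\{i=j\}}-p_i,\qquad \sum_ip_iv_i=0 .
\end{equation}
By \eqref{eq:basis}, $\phi(x_i)=\sum_lv_{il}a_l\xi_l$ and $\psi(y_i)=\sum_qv_{iq}a_q^{-1}\zeta_q$. Put
$$T_{klq}:=\sum_iu_{ik}v_{il}v_{iq},\qquad L:=\sum_i|v_i|^2>0,\qquad M:=\sum_ip_i|v_i|^2 .$$
Then
$$\nu^k(\phi\otimes\psi)=\sum_{l,q}T_{klq}\frac{a_l}{a_q}\,\xi_l\otimes\zeta_q,\qquad \ip{C}{\nu^k(\phi)\otimes\nu^k(\psi)}=\ip{C}{\xi_k\otimes\zeta_k}=\sum_ip_iv_{ik}^2 .$$
Since $T_{klq}=T_{kql}$, Equation \eqref{eq:quad} gives
\begin{equation}\label{eq:lap1}
\tfrac12\Delta K(p)=\sum_k\Gamma[\nu^k]=R+\sum_{k,l,q}T_{klq}^2-2M,
\end{equation}
where
$$R:=\frac12\sum_{k,l,q}T_{klq}^2\Big(\frac{a_l}{a_q}-\frac{a_q}{a_l}\Big)^2\ge0 .$$

\textit{Step 2: Transposition.} Let $\Omega_{klq}:=T_{klq}-T_{lkq}$ and $|\Omega|^2:=\sum\Omega_{klq}^2$. Then $\sum T_{klq}^2=\sum T_{klq}T_{lkq}+\frac12|\Omega|^2$. By \eqref{eq:dual},
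$$\sum_{k,l,q}T_{klq}T_{lkq}=\sum_{i,j}(u_i\cdot v_j)(u_j\cdot v_i)(v_i\cdot v_j)=L-2M+\Big|\sum_ip_iv_i\Big|^2=L-2M .$$
Substituting in \eqref{eq:lap1},
\begin{equation}\label{eq:lap2}
\tfrac12\Delta K(p)=R+\tfrac12|\Omega|^2+L-4M .
\end{equation}

\textit{Step 3: The two traces of $T$.} Define $\alpha,\beta\in\BR^{m-1}$ by $\alpha_k:=\sum_lT_{kll}$ and $\beta_k:=\sum_lT_{lkl}$. By \eqref{eq:dual},
$$\alpha=\sum_i|v_i|^2u_i,\qquad \beta=\sum_j(1-p_j)v_j=\sum_jv_j,\qquad \alpha\cdot\beta=\sum_i|v_i|^2(1-mp_i)=L-mM .$$
Therefore
$$L-4M=\frac{m-4}{m}L+\frac4m\,\alpha\cdot\beta=\frac{m-4}{m}L+\frac{|\alpha+\beta|^2-|\alpha-\beta|^2}{m}.$$
Next, $\alpha_k-\beta_k=\sum_{l\ne k}\Omega_{kll}$, and this sum has $m-2$ terms. For $k\ne l$, the entries $\Omega_{kll}$ and $\Omega_{lkl}=-\Omega_{kll}$ occupy distinct positions in $\Omega$. So by the Cauchy--Schwarz inequality,
$$\tfrac12|\Omega|^2\ge\sum_k\sum_{l\ne k}\Omega_{kll}^2\ge\frac{|\alpha-\beta|^2}{m-2}.$$
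Using the last two displays in \eqref{eq:lap2}, we obtain
\begin{equation}\label{eq:lap3}
\tfrac12\Delta K(p)\ge R+\frac{m-4}{m}L+\frac{|\alpha+\beta|^2}{m}+\frac{2|\alpha-\beta|^2}{m(m-2)} .
\end{equation}
The right side is non-negative for $m=4$, and strictly positive for $m\ge5$.

\textit{Step 4: Equality.} Suppose $\Delta K(p)=0$. By \eqref{eq:lap3}, $m=4$, $R=0$ and $\alpha=\beta=0$. Then $L=4M$, and \eqref{eq:lap2} gives $\Omega=0$. Also $\beta=0$ means that $\sum_j(\delta_{z_j}-p)=0$, so $p$ is uniform.

Regard $T$ as a trilinear form on $\BR^3$, and put $G:=\frac14\sum_iv_iv_i^{\top}$. By \eqref{eq:dual}, $Gu_h=v_h/4$ and
\begin{equation}\label{eq:tri}
T(v_j,s,s')=(v_j\cdot s)(v_j\cdot s')-s\cdot Gs',\qquad s,s'\in\BR^3.
\end{equation}
For distinct $h,i,j$ this gives $T(v_j,v_i,u_h)=-\frac14(v_i\cdot v_j+v_i\cdot v_h)$. Since $\Omega=0$, the left side is symmetric in $i$ and $j$. Hence $v_i\cdot v_h=v_j\cdot v_h$. It follows that all the $v_i\cdot v_j$ with $i\ne j$ have a common value $-g$. Since $\sum_jv_j=0$, we get $|v_i|^2=3g$, so that $g>0$. We also get $Gv_i=gv_i$ for all $i$, so that $G=gI$.

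Now suppose $a_l\ne a_q$. Since $R=0$, $T_{klq}=0$ for all $k$. Then \eqref{eq:tri} gives $v_{jl}v_{jq}=G_{lq}=0$ for all $j$. Thus each $v_j$ is an eigenvector of $\operatorname{diag}(a_1,a_2,a_3)$. No two of the $v_j$ are orthogonal, so they belong to the same eigenvalue $a$. As they span $\BR^3$, all the $a_k$ equal $a$. Therefore, for $i\ne j$,
$$d_{ij}=a^2|v_i-v_j|^2=8ga^2,\qquad e_{ij}=8ga^{-2},$$
and $p$ is tetrahedral. The converse follows from \eqref{eq:tetra}.
\end{proof}

\subsection{Reduction to finite support}

We shall apply Theorem \ref{theo:subharm} to the laws that satisfy the following condition.
\begin{enumerate}
\item[(N)] $X$ and $Y$ are non-constant, $W=\kappa$ on $S$, and $\sum_{i,j}t_it_j\Gamma(z_i,z_j)\le0$ for all finite collections of points $z_i\in S$ and real numbers $t_i$.
\end{enumerate}

\begin{lemma}\label{lem:finite}
Under (N), $\kappa>0$, and $S$ is a finite set with no ties.
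\end{lemma}

\begin{proof}
Fix $z=(x,y)\in S$, and abbreviate $\phi=\phi(x)$, $\psi=\psi(y)$, $A=\|\phi\|^2$, $B=\|\psi\|^2$. Since $W(z)=\kappa$, we have $\|w(z)\|^2=AB-\kappa$ and
\begin{equation}\label{eq:diag}
\Gamma(z,z)=AB-3\kappa .
\end{equation}
So $AB\le3\kappa$. By \eqref{eq:lower}, this shows that $\kappa>0$ and $c\le A,B\le3\kappa/c$. It also shows that $\|w(z)\|^2\le\frac23AB$.

Let $z'=(x',y')$ be another point of $S$, and put $u=\phi(x')-\phi$ and $v=\psi(y')-\psi$. By (N) and \eqref{eq:quad},
\begin{align}
0\ge\Gamma[\delta_{z'}-\delta_z]&=\|w(z')-w(z)\|^2-2\ip{u}{Cv}\label{eq:pair}\\
&=\|u\|^2\big(B+2\ip{\psi}{v}\big)+\|v\|^2\big(A+2\ip{\phi}{u}\big)+\|u\|^2\|v\|^2+2\ip{w(z)}{u\otimes v}.\nonumber
\end{align}
If $u=0$, this reads $A\|v\|^2\le0$, which forces $z'=z$. The same holds if $v=0$. So there are no ties. Further, since $\sqrt{2/3}<5/6$,
$$2|\ip{w(z)}{u\otimes v}|\le\tfrac56\big(B\|u\|^2+A\|v\|^2\big).$$
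Hence
$$0\ge\|u\|^2\big(B/6-2\sqrt B\,\|v\|\big)+\|v\|^2\big(A/6-2\sqrt A\,\|u\|\big).$$
It follows that any two distinct points of $S$ satisfy
\begin{equation}\label{eq:sep}
\max(\|u\|,\|v\|)\ge\sqrt c/12 .
\end{equation}

Suppose that $S$ contains an infinite sequence of distinct points, with images $\phi_n$ and $\psi_n$. These sequences are bounded. As $C$ is a compact operator, we may assume that $C\psi_n$ converges. By the first line of \eqref{eq:pair}, $\phi_n\otimes\psi_n$ is then a Cauchy sequence. Its limit $J$ has $\|J\|\ge c$. Choose $s$ with $Js\ne0$, so that $\ip{\psi_n}{s}\phi_n\to Js$. Along a subsequence $\ip{\psi_n}{s}$ converges, and its limit is non-zero because $\phi_n$ is bounded. So $\phi_n$ converges along this subsequence. The same argument with the adjoint of $J$ makes $\psi_n$ converge along a further subsequence. This contradicts \eqref{eq:sep}.
\end{proof}

\subsection{Laws with three atoms}

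Let $P$ put masses $p_1,p_2,p_3>0$ on three points with no ties. In this subsection $\{i,j,k\}=\{1,2,3\}$ and $D_{ij}=D(z_i,z_j)$. Define
$$r_k:=\tfrac12(d_{ik}+d_{jk}-d_{ij}),\qquad s_k:=\tfrac12(e_{ik}+e_{jk}-e_{ij}).$$
Then $r_i+r_j=d_{ij}>0$ and $s_i+s_j=e_{ij}>0$. Put
\begin{equation}\label{eq:cs}
c_{ij}:=\|D_{ij}\|^2=(r_i+r_j)(s_i+s_j),\qquad c_k:=\ip{D_{ik}}{D_{jk}}=r_ks_k .
\end{equation}

\begin{lemma}\label{lem:three}
For such a law, $H_1\equiv0$ and $H_2\equiv0$ if and only if there is a $\lambda>0$ such that, for $k=1,2,3$,
\begin{equation}\label{eq:three}
p_i^2p_j^2c_{ij}=\lambda(1-4p_k+6p_k^2),\qquad p_ip_jp_k^2c_k=\lambda(6p_ip_j+4p_k-2).
\end{equation}
These equations have no solution when $d$ and $e$ are metrics.
\end{lemma}

\begin{proof}
Let $C(q):=\sum_{i<j}q_iq_jD_{ij}$ for $q\in\BR^3$, and $A_k:=p_ip_jD_{ij}$. Then $C=C(p)=A_1+A_2+A_3$. By Lemma \ref{lem:proj} and homogeneity, the two projections vanish if and only if all first and second derivatives of $\|C(q)\|^2-\kappa(q_1+q_2+q_3)^4$ vanish at $p$. At $q=p$ we have $p_i\partial_iC=C-A_i$, $\partial_i^2C=0$ and $p_ip_j\partial_i\partial_jC=A_k$. So the conditions are
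\begin{gather*}
\ip{C}{C-A_i}=2\kappa p_i,\qquad \|C-A_i\|^2=6\kappa p_i^2,\\
\ip{C-A_i}{C-A_j}+\ip{C}{A_k}=6\kappa p_ip_j .
\end{gather*}
Since $\|C\|^2=\kappa$, they are equivalent to
$$\ip{C}{A_k}=\kappa(1-2p_k),\quad \|A_k\|^2=\kappa(1-4p_k+6p_k^2),\quad \ip{A_i}{A_j}=\kappa(6p_ip_j+4p_k-2).$$
The last two are \eqref{eq:three} with $\lambda=\kappa$, which is positive because $A_k\ne0$. Conversely, suppose \eqref{eq:three} holds. Adding the expressions for $\|A_k\|^2$, $\ip{A_k}{A_i}$ and $\ip{A_k}{A_j}$ gives $\ip{C}{A_k}=\lambda(1-2p_k)$. Summing over $k$ gives $\kappa=\lambda$, so all three conditions hold.

Now let $d$ and $e$ be metrics. Then all $r_k,s_k\ge0$. Summing the second equation of \eqref{eq:three} over $k$ gives
$$0\le p_1p_2p_3\sum_kp_kc_k=\lambda\big[6(p_1p_2+p_1p_3+p_2p_3)-2\big]\le0 .$$
Hence $r_ks_k=0$ for all three values of $k$. This is impossible, since at most one $r_k$ and at most one $s_k$ can be zero.
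\end{proof}

\noindent\textbf{Example 3}. Without the triangle inequality there are solutions. Take $p=(\frac14,\frac38,\frac38)$ and
$$d_{23}=e_{23}=1,\qquad d_{12}=d_{13}=\tfrac{13}4+\sqrt{17/2},\qquad e_{12}=e_{13}=\tfrac{13}4-\sqrt{17/2}\approx0.335 .$$
Then $c_{23}=1$, $c_{12}=c_{13}=\frac{33}{16}$, $c_1=-\frac{15}{16}$ and $c_2=c_3=\frac14$. So \eqref{eq:three} holds with $\lambda=\frac{27}{512}$. Rescaling $d$ or $e$ only changes $\lambda$. For the Gaussian kernel distance on $\BR^2$, isosceles triangles with a short base realize every ratio $d_{12}/d_{23}>1/4$. Hence this example occurs for HSIC with Gaussian kernels.

\section{Asymptotic behavior of the estimates under an arbitrary law}\label{sec:asymp}

\subsection{Order of degeneracy}

Let $\{\gamma_j\}$ be the eigenvalues of the integral operator on $L^2(P)$ with the symmetric square-integrable kernel $\Gamma$.

\begin{theorem}\label{theo:class}
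Suppose $X$ and $Y$ are non-constant.
\begin{enumerate}[label=(\roman*)]
\item Suppose $H_1\equiv0$ and $S$ has more than three points. Then either some $\gamma_j$ is positive, or $P$ is tetrahedral.
\item $H_1\equiv0$ and $H_2\equiv0$ if and only if $P$ is tetrahedral, or $P$ has three atoms with no ties and satisfies \eqref{eq:three}. In both cases $H_3\not\equiv0$.
\item If $d$ and $e$ are metrics, then $H_1\equiv0$ and $H_2\equiv0$ if and only if $P$ is tetrahedral.
\end{enumerate}
\end{theorem}

\begin{remark}
By \eqref{eq:var}, $n^r\BVar(\kappa^\circ)$ therefore has a finite positive limit for some $r\in\{1,2,3\}$. The value $r=3$ occurs exactly for the laws in (ii).
\end{remark}

\begin{proof}[Proof of Theorem \ref{theo:class}]
(i) Suppose no $\gamma_j$ is positive. Then $\BE[g(Z_1)\Gamma(Z_1,Z_2)g(Z_2)]\le0$ for all $g\in L^2(P)$. Take $g=\sum_it_i1_{B_i}/P(B_i)$, where the $B_i$ are balls shrinking to points $z_i\in S$. Since $\Gamma$ is continuous, (N) follows. By Lemma \ref{lem:finite}, $S$ is finite and has no ties. By (N), $\Delta K(P)=2\sum_k\Gamma[\nu^k]\le0$. So $P$ is tetrahedral by Theorem \ref{theo:subharm}.

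(ii) The listed laws have vanishing projections by Example 2 and Lemma \ref{lem:three}. Conversely, suppose both projections vanish. Then (N) holds, so $\kappa>0$ and $S$ is finite with no ties. If $S$ has more than three points, we use (i). If it has three points, we use Lemma \ref{lem:three}. On two points, $K(t,1-t)=d_{12}e_{12}t^2(1-t)^2$. The only critical point in $(0,1)$ is $t=1/2$, where the second derivative is $-d_{12}e_{12}\ne0$. So $S$ cannot have two points.

For the last claim, take $\nu=\delta_z-P$ with $z\in S$. The cubic part of \eqref{eq:expand}, together with \eqref{eq:diag}, gives
$$4H_3(z,z,z)=-2\ip{w(z)}{\phi(x)\otimes\psi(y)}=-2(3\kappa-\kappa)\ne0 .$$
Since $z$ is an atom, $H_3\not\equiv0$.

(iii) This follows from (ii) and the last part of Lemma \ref{lem:three}.
\end{proof}

\subsection{Limit distributions of $\kappa^\circ$, $\kappa^*$, $\tilde\kappa$ and $\hat\kappa$}

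Let $\kappa_n$ be any one of the four estimates. We attach to it the constant
$$b:=\begin{cases}
0&\text{for }\kappa^\circ,\\
\mu_3-\mu_1\mu_2&\text{for }\kappa^*,\\
\mu_3-\frac12(\mu_{12}+\mu_1\mu_2)&\text{for }\tilde\kappa,\\
\mu_3-\frac34\mu_1\mu_2-3\kappa&\text{for }\hat\kappa .
\end{cases}$$

\begin{theorem}\label{theo:limit}
Suppose that $d$ and $e$ are metrics, and that $X$ and $Y$ are non-constant. Let $\delta_1:=4\BVar(W(Z))$.
\begin{enumerate}[label=(\roman*)]
\item If $\delta_1>0$, then $n^{1/2}(\kappa_n-\kappa)\xrightarrow{D}N(0,\delta_1)$.
\item If $\delta_1=0$ and $P$ is not tetrahedral, then
$$n(\kappa_n-\kappa)\xrightarrow{D}b+\sum_j\gamma_j(N_j^2-1),\qquad\text{and}\quad 0<\sum_j\gamma_j^2<\infty .$$
\item If $P$ is tetrahedral, then $b=-2\kappa$ for $\tilde\kappa$, $b=0$ for the other three estimates, and
$$n^{3/2}\Big(\kappa_n-\kappa-\frac bn\Big)\xrightarrow{D}4\kappa N_1N_2N_3 .$$
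\end{enumerate}
\end{theorem}

\begin{remark}
Part (i), and the form of the limit in (ii), come from the standard theory of $U$-statistics. The new content is that the limit in (ii) is never a constant, and that (iii) is the only other case. The plane has no four equidistant points. So (iii) cannot occur if either variable takes values in $\BR$ or $\BR^2$, and in particular it cannot occur in Bergsma's case.
\end{remark}

\begin{proof}[Proof of Theorem \ref{theo:limit}]
Recall that $4\kappa=\mu_{12}-2\mu_3+\mu_1\mu_2$. By \eqref{eq:rel1}--\eqref{eq:rel3} and the strong law for $U$-statistics, $n(\kappa_n-\kappa^\circ)\to b$ almost surely. By Lemma \ref{lem:proj}, $16\BE H_1^2=\delta_1$ and $6H_2=\Gamma$. So the convergence in (i) and (ii) follows from Theorem \ref{theo:ustat}. In (ii), $\sum_j\gamma_j^2=\BE[\Gamma^2(Z_1,Z_2)]$, which is positive by Theorem \ref{theo:class}(iii).

In (iii), $\mu_{12}=\frac34d_0e_0$ and $\mu_3=\mu_1\mu_2=\frac9{16}d_0e_0$. This gives the stated values of $b$. The kernels of $U_{1n}$, $U_{2n}$, $U_{12n}$, $U_{3n}$ and $U_{4n}$ are invariant under permutations of the four atoms. Hence their first projections vanish, and by \eqref{eq:var} each of them is within $O_P(n^{-1})$ of its mean. So \eqref{eq:rel1}--\eqref{eq:rel3} give
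$$\kappa_n-b/n=\hat\kappa+O_P(n^{-2}).$$
Now apply \eqref{eq:tetra} with $Q=P_n$. Under $P$ the variables $\chi_1,\chi_2,\chi_3$ are centered and orthonormal, so $n^{1/2}(\theta_1,\theta_2,\theta_3)\xrightarrow{D}(N_1,N_2,N_3)$. Hence $n^{3/2}(\hat\kappa-\kappa)\xrightarrow{D}-4\kappa N_1N_2N_3$, and this limit is symmetric.
\end{proof}

\section{The largest value of $\kappa$ on a given set}\label{sec:max}

\cite{camkiran} found the largest distance covariance that is possible when the diameters of the two marginal supports are given. Subharmonicity lets us solve this extremal problem for an arbitrary joint support, because it reduces the problem to three points.

\begin{theorem}\label{theo:max}
For every law $P$,
\begin{equation}\label{eq:max}
\kappa(P)\le\frac1{16}\sup_{z,z'\in S}d(x,x')\,e(y,y').
\end{equation}
Consequently, the supremum of $\kappa$ over the laws on a non-empty closed set $S_0\subset\mathcal X\times\mathcal Y$ equals the right side of \eqref{eq:max} with $S_0$ in place of $S$.
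\end{theorem}

For example, on the cross $([-1,1]\times\{0\})\cup(\{0\}\times[-1,1])$ the largest value of $\kappa$ is $1/16$, while the two diameters alone allow $1/4$.

\begin{proof}
The second claim follows from \eqref{eq:max} by considering uniform laws on two points. To prove \eqref{eq:max}, we may assume that the supremum is finite. If it is zero, then $C=\frac12\BE D(Z_1,Z_2)=0$. So, after rescaling, we may assume that it equals one.

\textit{Step 1: Reduction to three points.} Since $\kappa(P_n)\to\kappa(P)$ almost surely, it is enough to bound $\kappa$ for the laws on a finite subset of $S$. Let $p$ maximize $\kappa$ among these laws. We may assume that $\kappa(p)>0$. Then $p$ is an interior maximum on the simplex of laws on its own support, so it satisfies (N). By Lemma \ref{lem:finite} and Theorem \ref{theo:subharm}, $p$ has no ties, and it is tetrahedral or has two or three atoms. In the first case $\kappa\le3/64$. In the second, $\kappa\le p_1^2p_2^2\le1/16$.

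In the third case we use the notation \eqref{eq:cs}. We have $c_{ij}\le1$, hence $|c_k|\le1$, and
\begin{equation}\label{eq:K3}
\kappa=\sum_{i<j}p_i^2p_j^2c_{ij}+2p_1p_2p_3\,\bar c,\qquad\text{where}\quad\bar c:=\sum_kp_kc_k .
\end{equation}
The first order condition in the proof of Lemma \ref{lem:three} gives $p_ip_j\ip{C}{D_{ij}}=\kappa(1-2p_k)$. The left side is non-negative by \eqref{eq:pair}. Hence every $p_k\le1/2$.

\textit{Step 2: The case $\bar c\le11/32$.} Let $\sigma=p_1p_2+p_1p_3+p_2p_3\le1/3$. By \eqref{eq:K3}, $\kappa\le\sigma^2-\frac{21}{16}p_1p_2p_3$. This suffices if $\sigma\le1/4$. Otherwise Schur's inequality $9p_1p_2p_3\ge4\sigma-1$ gives
$$\kappa\le\sigma^2-\tfrac7{12}\big(\sigma-\tfrac14\big)=\tfrac1{16}+\big(\sigma-\tfrac14\big)\big(\sigma-\tfrac13\big)\le\tfrac1{16}.$$

\textit{Step 3: The case $\bar c>11/32$.} Let $c_1=t^2$ be the largest of the $c_k$, so that $1/2<t\le1$. If $r_j$ and $s_j$ are both negative, then $r_k>|r_j|$ and $s_k>|s_j|$ for $k\neq j$, and so $c_k>c_j$. In particular $r_1,s_1>0$. We claim that
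\begin{equation}\label{eq:cj}
c_j\le(1-t)^2,\qquad j=2,3 .
\end{equation}
If $r_j,s_j\ge0$, the Cauchy--Schwarz inequality gives $t+\sqrt{c_j}\le\sqrt{c_{1j}}\le1$. If both are negative, then $c_j<c_k$ for the remaining index $k$, to which the previous case applies. Otherwise $c_j\le0$. This proves \eqref{eq:cj}.

Thus $\bar c\le p_1t^2+(1-p_1)(1-t)^2$, and the right side increases with $p_1$. If $t\le4/5$, then $p_1\le1/2$ gives $\bar c\le17/50<11/32$. If $p_1\le1/3$, then $\bar c\le[t^2+2(1-t)^2]/3\le1/3<11/32$. We conclude that $t>4/5$ and $p_1>1/3$.

Put $\epsilon=1-t^2$. The positive numbers $s_1d_{23}$ and $r_1e_{23}$ have product $t^2c_{23}$. Their sum is
$$\sum_{j=2,3}(c_{1j}-c_1-c_j)\le2\epsilon-c_2-c_3 .$$
Hence $c_{23}\le\sqrt{c_{23}}\le(2\epsilon-c_2-c_3)/(2t)$. Using this and $c_{12},c_{13}\le1$ in \eqref{eq:K3}, we get $\kappa\le p_1^2(1-p_1)^2+p_2p_3\Lambda$, where
$$\Lambda:=\epsilon\Big(\frac{p_2p_3}{t}-2p_1^2\Big)+c_2p_2\Big(2p_1-\frac{p_3}{2t}\Big)+c_3p_3\Big(2p_1-\frac{p_2}{2t}\Big).$$
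The coefficient of $c_j$ lies between $0$ and $2p_1p_j$. So by \eqref{eq:cj} the last two terms add up to at most $2p_1(1-p_1)(1-t)^2\le(1-t)^2/2\le\epsilon/18$. Since $p_2p_3\le1/9$,
$$\Lambda\le\epsilon\Big(\frac5{36}-\frac29+\frac1{18}\Big)\le0 .$$
Therefore $\kappa\le p_1^2(1-p_1)^2\le1/16$.
\end{proof}

\begin{remark}
Theorem \ref{theo:max} gives a sharp inequality of Gr\"uss type. If $(U_1,V_1)$ and $(U_2,V_2)$ are i.i.d.~pairs of square-integrable random elements of separable Hilbert spaces, then
$$\|\BCov(U_1,V_1)\|_{\mathrm{HS}}\le\tfrac14\operatorname{ess\,sup}\|U_1-U_2\|\,\|V_1-V_2\| .$$
Indeed, by the strong law it is enough to treat laws with finitely many atoms. Append $\varepsilon$ times the $i$th standard basis vector to both coordinates of the $i$th atom. Then (A1) holds, and we apply \eqref{eq:max} and let $\varepsilon\to0$.
\end{remark}

\section{Discussion}\label{sec:disc}

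For non-constant real variables satisfying (A2), the scalings $n^{1/2}$ and $n$ cover every law. The choice between them is decided by whether $W(X,Y)$ is constant, and Example 1 shows that this is not the same as independence. From dimension three onwards there is one more possibility, the tetrahedral law with the scaling $n^{3/2}$. The same law arises for the distance variance of four equally likely categories with the $0$--$1$ distance.

We have not described all the dependent laws for which $W(X,Y)$ is constant. Our limits are also for a fixed law, and are not uniform near the degenerate ones. Finally, one may ask the same question for Bergsma's correlation, and for the Bergsma--Dassios sign covariance. Neither is defined as a squared norm of the form \eqref{eq:expand}, so the proof of Theorem \ref{theo:subharm} does not apply to them directly.

\begin{thebibliography}{99}

\bibitem[Ando(1979)]{ando1979}
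T.~Ando. Concavity of certain maps on positive definite matrices and applications to Hadamard products. \textit{Linear Algebra Appl.}, 26:203--241, 1979.

\bibitem[Bergsma(2006)]{bergsma2006}
W.~Bergsma. A new correlation coefficient, its orthogonal decomposition and associated tests of independence. arXiv:math/0604627, 2006.

\bibitem[Bergsma and Dassios(2014)]{bergsma2014}
W.~Bergsma and A.~Dassios. A consistent test of independence based on a sign covariance related to Kendall's tau. \textit{Bernoulli}, 20:1006--1028, 2014.

\bibitem[{\c{C}}amk{\i}ran(2023)]{camkiran}
J.~\c{C}amk{\i}ran. The maximum distance covariance of bounded random vectors. arXiv:2306.17067, 2023.

\bibitem[Edelmann et~al.(2021)]{edelmann2021}
D.~Edelmann, T.~Terzer and D.~Richards. A basic treatment of the distance covariance. \textit{Sankhya B}, 83, 2021. arXiv:2206.10135.

\bibitem[Fiedler(1961)]{fiedler1961}
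M.~Fiedler. \"Uber eine Ungleichung f\"ur positiv definite Matrizen. \textit{Math. Nachr.}, 23:197--199, 1961.

\bibitem[Han and Shen(2021)]{han2021}
Q.~Han and Y.~Shen. Generalized kernel distance covariance in high dimensions: non-null CLTs and power universality. arXiv:2106.07725, 2021.

\bibitem[Huo and Sz\'ekely(2016)]{huo2016}
X.~Huo and G.~J.~Sz\'ekely. Fast computing for distance covariance. \textit{Technometrics}, 58:435--447, 2016.

\bibitem[Kappara et~al.(2022)]{kappara2022}
D.~Kappara, A.~Bose and M.~Bhattacharjee. Assessing bivariate independence: Revisiting Bergsma's covariance. arXiv:2212.08921, 2022 (version of May 2023).

\bibitem[Lyons(2013)]{lyons2013}
R.~Lyons. Distance covariance in metric spaces. \textit{Ann. Probab.}, 41:3284--3305, 2013.

\bibitem[Sejdinovic et~al.(2013)]{sejdinovic2013}
D.~Sejdinovic, B.~Sriperumbudur, A.~Gretton and K.~Fukumizu. Equivalence of distance-based and RKHS-based statistics in hypothesis testing. \textit{Ann. Statist.}, 41:2263--2291, 2013.

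\bibitem[Serfling(1980)]{serfling1980}
R.~J.~Serfling. \textit{Approximation Theorems of Mathematical Statistics}. Wiley, New York, 1980.

\bibitem[Sz\'ekely et~al.(2007)]{szekely2007}
G.~J.~Sz\'ekely, M.~L.~Rizzo and N.~K.~Bakirov. Measuring and testing dependence by correlation of distances. \textit{Ann. Statist.}, 35:2769--2794, 2007.

\bibitem[Wei et~al.(2026)]{wei2026}
A.~Wei, M.~Jalali and D.~J.~Sutherland. Maximum mean discrepancy with unequal sample sizes via generalized U-statistics. \textit{Trans. Mach. Learn. Res.}, 2026. arXiv:2512.13997.

\end{thebibliography}

\section*{Appendix}
\appendix

\section{Facts on $U$-statistics}\label{sec:ustat}

Let $U_n$ be the $U$-statistic with a symmetric integrable kernel $f$ of order $r$, based on an i.i.d.~sample from $P$. Its projections are
$$H_j(z_1,\dots,z_j):=\int f\ d\big[(\delta_{z_1}-P)\otimes\cdots\otimes(\delta_{z_j}-P)\otimes P^{\otimes(r-j)}\big],\qquad 1\le j\le r .$$
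The following results are standard; see Chapter 5 of \cite{serfling1980}.

\begin{theorem}\label{theo:ustat}
We have $U_n\to\BE f$ almost surely. If $\BE f^2<\infty$, then
\begin{equation}\label{eq:var}
\BVar(U_n)=\sum_{j=1}^r\binom rj^2\binom nj^{-1}\BE H_j^2,
\end{equation}
and $n^{1/2}(U_n-\BE f)\xrightarrow{D}N(0,r^2\BE H_1^2)$. If in addition $H_1=0$ almost surely, then
$$n(U_n-\BE f)\xrightarrow{D}\sum_j\gamma_j(N_j^2-1),$$
where $\{\gamma_j\}$ are the eigenvalues of the integral operator on $L^2(P)$ with kernel $\binom r2H_2$.
\end{theorem}

\end{document}
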